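# The Oracle Cost of Inactive Constraints in Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines, up to logarithmic factors, how many first-order oracle calls are needed to minimize a smooth strongly convex function under $r$ smooth convex constraints, at most $s$ of which are active at the solution. A call returns the function values, the gradient of the objective, and one product each with the constraint Jacobian and its transpose. We assume that a Lagrange multiplier exists and that bounds on $s$ and on the problem constants are known. We construct a randomized algorithm which uses $s+\sqrt\kappa$ calls, up to logarithmic factors, where $\kappa$ bounds the condition number of the Lagrangian. The number $r$ and the accuracy enter only through logarithms. The same bound holds for the quadratic exterior penalty, however large the penalty parameter, with $s$ counting the constraints violated at the penalized solution. Both terms are necessary. In contrast, every deterministic algorithm needs more than $r/6$ calls in the worst case, even to project onto a polyhedron with a single active constraint. The results concern oracle calls only: the arithmetic cost of the algorithm is exponential in $s$.

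**Keywords** constrained optimization · exterior penalty method · oracle complexity · active constraints · random subspaces · local majorants

## 1 Introduction

Variational problems in image recovery often involve a very large number of constraints, such as bounds on every pixel and data-fidelity conditions on many blocks. They take the form

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i\in\{1,\dots,r\}. \tag{1}$$

Exterior penalty methods replace (1) with the minimization of

$$F_\gamma(x)=F(x)+\gamma\sum_{i=1}^r\max\{0,c_i(x)\}^2, \tag{2}$$

whose conditioning deteriorates as $\gamma$ grows.

Chouzenoux, Martin and Pesquet [6] address this difficulty with a Majorization-Minimization (MM) subspace method whose local majorants leave out the curvature of the constraints that remain satisfied. They prove convergence, report substantial speed-ups, and leave the convergence rate open. Their construction suggests that one should pay neither for a large $\gamma$ nor for constraints that play no role at the solution. In this paper, we ask whether a first-order method can achieve this globally, without being told which constraints matter.

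We consider a strongly convex $F$ and convex constraints. Our unit of cost is an evaluation of $F$, $\nabla F$ and $c=(c_i)_i$, with one product by the Jacobian of $c$ and one by its transpose. Automatic differentiation provides all of these for a constant multiple of the cost of evaluating $F$ and $c$ [10].

Let us review the available bounds, writing $\kappa$ for a condition number of the Lagrangian and $\varepsilon$ for the accuracy. Zhang and Lan [25], extending Nesterov's minimax scheme [16], use $O(\sqrt\kappa\log(1/\varepsilon))$ full Jacobians, each of which generally costs $r$ calls. The cutting-plane method of Xu [24] needs $O(r\sqrt\kappa\log^3(1/\varepsilon))$ evaluations. When $r$ is unrestricted, Ouyang and Xu [18] show that a power of $1/\varepsilon$ is unavoidable. For matrix games, the optimal deterministic power was recently identified [11,12]. None of these bounds improves when few constraints are active. Clarkson's sampling method [7] does exploit small active sets, but its analysis requires all the subproblems to have small bases. Screening rules [9] discard constraints once the solution is sufficiently well localized.

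Our contribution has two parts.

- **Randomized algorithms.** If a multiplier with at most $s$ nonzero entries exists and bounds on the problem constants are known, then $s+\sqrt\kappa$ calls suffice, up to logarithmic factors (Theorem 1). This holds for (1) and for (2), and the bound does not grow with $\gamma$. No rank, incoherence or strict complementarity condition is needed. The bound is optimal up to logarithmic factors (Theorem 3).
- **Deterministic algorithms.** More than $r/6$ calls are necessary, even for $s=\kappa=1$ and data of size polynomial in $r$ (Theorem 2). On the same problems, our randomized algorithm makes $O(\log^{7/2}r)$ calls. Randomization thus gives an exponential gain.

The algorithm keeps a list of sparse candidate multipliers. It discards those whose Lagrangian gradient, observed in a random subspace, is large. The others define a surrogate function which has well-conditioned quadratic majorants on a trust region, and which can be evaluated in few calls with the help of a second random subspace. The list has a size exponential in $s$, so the algorithm settles a question of oracle complexity and is not intended for practical use.

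Several tools are borrowed: entropic smoothing [17], the control of outdated gradients by Bregman distances as in variance reduction [1], radial searches [20], the iterative Hessian sketch [19], and the reuse of random bits through randomized rounding [21]. Theorem 2 combines a resisting oracle [15,18] with barycentric spanners [3]. Theorem 3 is essentially known from [5,23], and we prove it in the form needed here.

Section 2 states the problem. Section 3 builds the surrogate, and Section 4 describes and analyzes the algorithm. Section 5 contains the lower bounds.

## 2 Considered optimization problem

### 2.1 Notation and definitions

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $J(x)\in\mathbb R^{r\times N}$ is the Jacobian of $c$ at $x$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $D_f(y',y)=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$. If $f$ is convex and $L$-smooth on $\mathbb R^N$, then [16]

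$$\|\nabla f(y')-\nabla f(y)\|^2\le 2L\,D_f(y',y),\qquad \|\nabla f(y)\|^2\le 2L\,(f(y)-\inf f). \tag{3}$$

For probability vectors $p$ and $q$, let $\operatorname{Ent}(p)=-\sum_ip_i\log p_i$, $\operatorname{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$ and $K(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We use the standard inequalities

$$K(p,q)\le\min\{2,\operatorname{KL}(p\|q)\},\quad \|p-q\|_1^2\le2\operatorname{KL}(p\|q),\quad \sum_ip_iX_i\le\operatorname{KL}(p\|q)+\log\sum_iq_ie^{X_i}. \tag{4}$$

We also use the fact that $\operatorname{KL}$ does not increase when the same stochastic matrix is applied to both arguments.

A *sketch of size* $k$ is a $k\times N$ matrix with independent centered Gaussian entries of variance $1/k$.

**Proposition 1** ([13]) *There is an absolute constant $C_0$ with the following property. Let $\mathcal T\subset\mathbb R^N$ be bounded, let $S$ be a sketch of size $k$, let $\xi$ be a standard Gaussian vector, and let $u\ge1$. With probability at least $1-2e^{-u^2}$,*

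$$\sup_{v\in\mathcal T}\big|\|Sv\|-\|v\|\big|\le\frac{C_0}{\sqrt k}\Big(\mathbb E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|+u\sup_{v\in\mathcal T}\|v\|\Big).$$

**Definition 1 (Oracle)** A *call* at $(x,d,\nu)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^r$ returns $F(x)$, $\nabla F(x)$, $c(x)$, $J(x)d$ and $J(x)^\top\nu$. An algorithm accesses $F$ and $c$ only through calls. All other computations are exact and are not counted.

In particular, $k$ calls give the matrix $SJ(x)^\top$ for a sketch $S$ of size $k$.

### 2.2 Optimization problem

**Assumption 1.** *The function $F:\mathbb R^N\to\mathbb R$ is $\mu$-strongly convex and $L_F$-smooth, with $\mu>0$. Each $c_i:\mathbb R^N\to\mathbb R$ is convex and $L_c$-smooth, with $L_c\ge0$.*

**Problem $(\mathcal P_\gamma)$** For $\gamma\in(0,+\infty)$, find the minimizer $\widehat x$ of (2). For $\gamma=+\infty$, find the solution $\widehat x$ to (1).

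With the convention $1/\infty=0$, define

$$\mathcal L(x,\nu)=F(x)+\langle\nu,c(x)\rangle-\frac{\|\nu\|^2}{4\gamma}.$$

If $\gamma<+\infty$, set $\widehat\nu_i=2\gamma\max\{0,c_i(\widehat x)\}$.

**Assumption 2.**

(i) *If $\gamma=+\infty$, Problem (1) is feasible and has a Karush–Kuhn–Tucker multiplier $\widehat\nu$.*

(ii) *The vector $\widehat\nu$ has at most $s$ nonzero entries, where $1\le s\le r$, and $\|\widehat\nu\|_1\le\Lambda$, where $\Lambda>0$.*

(iii) *A point $x_0$ satisfies $\|x_0-\widehat x\|\le R$ and $\max_i\|\nabla c_i(x_0)\|\le G$.*

(iv) *The quantities $x_0,\gamma,\mu,L_F,L_c,s,\Lambda,R,G$ are given to the algorithm.*

For $\gamma=+\infty$, the sparsity condition holds as soon as at most $s$ constraints are active at $\widehat x$. For finite $\gamma$, it means that at most $s$ constraints are violated at $\widehat x$. In both cases, with $\widehat F=\mathcal L(\widehat x,\widehat\nu)$,

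$$\nabla_x\mathcal L(\widehat x,\widehat\nu)=0\qquad\text{and}\qquad(\forall\nu\ge0)\quad\mathcal L(\widehat x,\nu)\le\widehat F. \tag{5}$$

We set $L=L_F+\Lambda L_c$ and $\kappa=L/\mu$. For $\nu\ge0$ with $\|\nu\|_1\le\Lambda$, the function $\mathcal L(\cdot,\nu)$ is $\mu$-strongly convex and $L$-smooth.

Fix an accuracy $\varepsilon\in(0,R]$ and a failure probability $\eta\in(0,1/2]$. All logarithmic factors will be expressed through

$$\ell=\log\chi,\qquad\chi=\frac{r\kappa R}{\eta\,\varepsilon}\Big(2+\frac{\Lambda G}{LR}+\frac{\Lambda^2}{\gamma LR^2}\Big). \tag{6}$$

This quantity is nonincreasing in $\gamma$. The constants in $O(\cdot)$ are absolute.

## 3 Construction of a smooth surrogate

Assumptions 1 and 2 hold throughout Sections 3 and 4.

### 3.1 Screening of the multipliers

Let $\Delta_j=2^{-j}(LR^2+2\Lambda GR)$, and let $\bar\jmath$ be the first index such that $4\sqrt{\Delta_{\bar\jmath}/\mu}\le\varepsilon$. Then $1\le\bar\jmath=O(\ell)$ and $\Delta_{\bar\jmath}>\mu\varepsilon^2/32$. Let $Q$ be the smallest positive integer such that

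$$\frac{s^2}{Q^2}\Big(\frac{\Lambda^2}{4\gamma}+\frac{(\Lambda G+LR)^2}{2\mu}\Big)\le\Delta_{\bar\jmath}. \tag{7}$$

Let $\mathcal N_0$ be the set of vectors $\nu\ge0$ with $\|\nu\|_1\le\Lambda$ which have at most $s$ nonzero entries, all multiples of $\Lambda/Q$. Since $2\le|\mathcal N_0|\le(1+rQ)^s$ and $Q\le\chi^{O(1)}$,

$$n:=\log|\mathcal N_0|=O(s\ell). \tag{8}$$

**Lemma 1** *There exists $\nu^\circ\in\mathcal N_0$ such that $\inf\mathcal L(\cdot,\nu^\circ)\ge\widehat F-\Delta_{\bar\jmath}$. Moreover, $\mathcal L(x_0,\nu)\le\widehat F+\Delta_0$ for every $\nu\in\mathcal N_0$.*

*Proof.* Round each entry of $\widehat\nu$ down to a multiple of $\Lambda/Q$. The resulting vector $\nu^\circ$ belongs to $\mathcal N_0$, and $\|\nu^\circ-\widehat\nu\|_1\le s\Lambda/Q$. On the support of $\widehat\nu$, we have $c_i(\widehat x)=\widehat\nu_i/(2\gamma)$. Together with (5), this gives

$$\mathcal L(\widehat x,\nu^\circ)=\widehat F-\frac{\|\nu^\circ-\widehat\nu\|^2}{4\gamma},\qquad\|\nabla_x\mathcal L(\widehat x,\nu^\circ)\|\le\frac sQ(\Lambda G+LR).$$

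The first claim follows from strong convexity and (7).

For the second claim, $\|\nabla_x\mathcal L(x_0,\widehat\nu)\|\le LR$, so that $\|\nabla_x\mathcal L(x_0,\nu)\|\le LR+2\Lambda G$. By convexity, $\mathcal L(x_0,\nu)\le\mathcal L(\widehat x,\nu)+\Delta_0$, and (5) applies. □

The vector $\nu^\circ$ is fixed from now on. It is not known to the algorithm.

**Definition 2** For $j\le\bar\jmath$, a pair $(z,\mathcal N)$ is *valid at level* $j$ if $\nu^\circ\in\mathcal N\subseteq\mathcal N_0$ and $\mathcal L(z,\nu)\le\widehat F+\Delta_j$ for every $\nu\in\mathcal N$.

Given such a pair, we write

$$\Delta=\Delta_j,\qquad\varrho=4\sqrt{\Delta/\mu},\qquad B=6\sqrt{L\Delta},\qquad g_\nu=\nabla_x\mathcal L(z,\nu),$$

and we denote by $\mathcal B$ the closed ball with center $z$ and radius $\varrho$. For a number $\eta'\in(0,1/2]$ fixed in Section 4, all sketches have size

$$k=\lceil C_1(n+\log(2/\eta'))\rceil, \tag{9}$$

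where $C_1$ is a sufficiently large absolute constant.

**Lemma 2** *Let $(z,\mathcal N)$ be valid at level $j$. Then $\widehat x\in\mathcal B$. Let $S$ be a sketch and set*

$$\mathcal N^+=\{\nu\in\mathcal N\mid\|Sg_\nu\|\le B/2\}. \tag{10}$$

*With probability at least $1-\eta'$,*

$$\nu^\circ\in\mathcal N^+\qquad\text{and}\qquad(\forall\nu\in\mathcal N^+)\quad\|g_\nu\|\le B. \tag{11}$$

*Proof.* The function $\mathcal L(\cdot,\nu^\circ)$ exceeds its minimum by at most $2\Delta$ at $z$ and by at most $\Delta$ at $\widehat x$. Strong convexity gives $\|z-\widehat x\|\le(2+\sqrt2)\sqrt{\Delta/\mu}\le\varrho$, and (3) gives $\|g_{\nu^\circ}\|\le B/3$.

Apply Proposition 1 to the normalized nonzero vectors $g_\nu$. The expectation appearing there is $O(\sqrt n)$. Hence, with probability at least $1-\eta'$, we have $\frac12\|g_\nu\|\le\|Sg_\nu\|\le\frac32\|g_\nu\|$ for all $\nu\in\mathcal N$. This implies (11). □

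### 3.2 Local smoothness

In the rest of this section, $(z,\mathcal N)$ is valid at level $j$ and (11) holds. For a probability vector $\pi$ on $\mathcal N^+$, define

$$\bar\nu(\pi)=\sum_\nu\pi_\nu\,\nu,\qquad g(\pi)=\sum_\nu\pi_\nu g_\nu=\nabla F(z)+J(z)^\top\bar\nu(\pi).$$

Let $\lambda(\pi)$ be the probability vector on $\{0,\dots,r\}$ with $\lambda_i(\pi)=\bar\nu_i(\pi)/\Lambda$ for $i\ge1$. It is the image of $\pi$ under a stochastic matrix. Set

$$\tau_1=\frac{\Delta}{16\log(r+1)},\qquad\tau_2=\frac{\Delta}{16n},\qquad L_1=288L,$$

and, for $v\in\mathbb R^r$,

$$\varphi_v(\pi)=\sum_\nu\pi_\nu\Big(\frac{\|\nu\|^2}{4\gamma}-\langle\nu,v\rangle\Big)-\tau_1\operatorname{Ent}(\lambda(\pi))-\tau_2\operatorname{Ent}(\pi),$$

$$\Theta(v,\pi)=-\varphi_v(\pi)-\frac{\|g(\pi)\|^2}{2L_1},\qquad H(v)=\max_\pi\Theta(v,\pi).$$

Our surrogate is $\Psi(x)=F(x)+H(c(x))$. The first entropy controls the variation of the Jacobian, and the quadratic term controls the Jacobian at $z$. The second entropy will make $H$ computable in few calls.

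The function $\Theta(v,\cdot)$ is strictly concave, so it has a unique maximizer $\pi^v$. All entries of $\pi^v$ are positive, because $\operatorname{Ent}(\pi)$ has infinite inward slope at the boundary and the other terms are finite and concave. The first-order optimality condition therefore gives

$$H(v)-\Theta(v,\pi)=\tau_1\operatorname{KL}\big(\lambda(\pi)\|\lambda(\pi^v)\big)+\tau_2\operatorname{KL}(\pi\|\pi^v)+\frac{\|g(\pi)-g(\pi^v)\|^2}{2L_1}. \tag{12}$$

By Danskin's theorem, $\nabla H(v)=\bar\nu(\pi^v)$. The function $\Psi$ is a maximum of convex functions, and it is continuously differentiable.

Each of the three regularizing terms has magnitude at most $\Delta/16$, so

$$\max_{\nu\in\mathcal N^+}\mathcal L(x,\nu)-\frac\Delta{16}\le\Psi(x)\le\max_{\nu\in\mathcal N^+}\mathcal L(x,\nu)+\frac\Delta8. \tag{13}$$

Using (5), validity and Lemma 1, we deduce that

$$\Psi(\widehat x)\le\widehat F+\frac\Delta8,\qquad\Psi(z)-\inf\Psi\le\frac{35}{16}\Delta. \tag{14}$$

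Let $D(y)=D_\Psi(z,y)$. We define the *trust region* $\mathcal Y=\{y\mid D(y)\le3\Delta\}$ and the constants

$$M=289L+192L\log(r+1),\qquad M_0=289L+512L\kappa\log(r+1).$$

**Lemma 3** *For all $y,y'\in\mathcal Y$,*

$$\|\nabla\Psi(y)-\nabla\Psi(y')\|^2\le2M\,D_\Psi(y',y). \tag{15}$$

*The same inequality holds on $\mathcal B$ with $M_0$ in place of $M$. In particular, $\nabla\Psi$ is $M_0$-Lipschitz on $\mathcal B$.*

*Proof.* Let $f_0=F$ and $f_i=F+\Lambda c_i$ for $i\ge1$. These functions are convex and $L$-smooth. For arbitrary $y$ and $y'$, let $\pi=\pi^{c(y)}$, $\lambda=\lambda(\pi)$, $g=g(\pi)$ and $d_i=\nabla f_i(y)-\nabla f_i(z)$. Primes denote the same quantities at $y'$.

Since $\nabla\Psi(y)=\sum_i\lambda_i\nabla f_i(y)$, we have

$$D_\Psi(y',y)=H(c(y'))-\Theta(c(y'),\pi)+\sum_i\lambda_iD_{f_i}(y',y).$$

By (3), (4) and (12),

$$D_\Psi(y',y)\ge\tau_1K(\lambda,\lambda')+\frac{\|g-g'\|^2}{2L_1}+\frac1{2L}\sum_i\lambda_i\|d_i-d_i'\|^2. \tag{16}$$

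Set $V(y)=\sum_i\lambda_i\|d_i\|^2$. Taking $y'=z$ in (16) shows that $V(y)\le2LD(y)$, so $V\le6L\Delta$ on $\mathcal Y$. By smoothness, $V\le L^2\varrho^2=16L\kappa\Delta$ on $\mathcal B$.

Next, $\nabla\Psi(y)-\nabla\Psi(y')=g-g'+\sum_i(\lambda_id_i-\lambda_i'd_i')$, and

$$\lambda_id_i-\lambda_i'd_i'=\sqrt{\lambda_i\lambda_i'}\,(d_i-d_i')+\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)\big(\sqrt{\lambda_i}\,d_i+\sqrt{\lambda_i'}\,d_i'\big).$$

With $\overline V=\max\{V(y),V(y')\}$, the Cauchy–Schwarz inequality yields

$$\|\nabla\Psi(y)-\nabla\Psi(y')\|\le\|g-g'\|+\Big(\sum_i\lambda_i\|d_i-d_i'\|^2\Big)^{1/2}+2\sqrt{\overline V\,K(\lambda,\lambda')}.$$

By Cauchy–Schwarz again and (16), the square of the right-hand side is at most $2(L_1+L+2\overline V/\tau_1)D_\Psi(y',y)$. The two bounds on $V$ give $M$ and $M_0$. The Lipschitz property follows by adding the inequalities for $(y,y')$ and $(y',y)$. □

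### 3.3 From local to global majorants

We now extend $\Psi$ outside the trust region along the rays issued from $z$. Let $\Psi_y(x)=\Psi(y)+\langle\nabla\Psi(y),x-y\rangle$, so that $D(y)=\Psi(z)-\Psi_y(z)$.

Fix $x$ and write $y_\alpha=z+\alpha(x-z)$. For $0\le\alpha<\alpha'$, the affine function $\Psi_{y_\alpha}-\Psi_{y_{\alpha'}}$ is nonnegative at $y_\alpha$ and nonpositive at $y_{\alpha'}$. It is thus nonincreasing along the ray. Comparing its values at $z$ and at $y_\alpha$ gives

$$D(y_{\alpha'})-D(y_\alpha)\ge D_\Psi(y_\alpha,y_{\alpha'})\ge0. \tag{17}$$

Since $D$ is continuous and $D(z)=0$, the set $\{\alpha\in[0,1]\mid y_\alpha\in\mathcal Y\}$ is an interval $[0,\alpha(x)]$ with $\alpha(x)>0$. We define

$$y(x)=y_{\alpha(x)},\qquad\Gamma(x)=\Psi_{y(x)}(x).$$

If $\alpha(x)<1$, then $D(y(x))=3\Delta$. We also note that, by (14),

$$D(y)\ge\tfrac52\Delta\quad\Longrightarrow\quad\langle\nabla\Psi(y),y-z\rangle=D(y)+\Psi(y)-\Psi(z)>0. \tag{18}$$

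**Lemma 4** *The function $\Gamma$ is convex and $M$-smooth on $\mathbb R^N$, with $\nabla\Gamma(x)=\nabla\Psi(y(x))$. Moreover, $\Psi(y(x))\le\Gamma(x)\le\Psi(x)$.*

*Proof.* Let $y=y(x)$, $y'=y(x')$ and $\alpha'=\alpha(x')$. Evaluating $\Psi_{y'}-\Psi_y$ at $y'=\alpha'x'+(1-\alpha')z$ gives

$$D_\Psi(y',y)=\alpha'\big(\Gamma(x')-\Psi_y(x')\big)+(1-\alpha')\big(D(y)-D(y')\big).$$

The last term is nonpositive and $0<\alpha'\le1$. Hence $\Gamma(x')-\Psi_y(x')\ge D_\Psi(y',y)$, and (15) gives

$$\Gamma(x')\ge\Gamma(x)+\langle\nabla\Psi(y),x'-x\rangle+\frac1{2M}\|\nabla\Psi(y')-\nabla\Psi(y)\|^2.$$

Thus $\Gamma$ is convex and $\nabla\Psi(y(x))$ is a subgradient at $x$. Adding the symmetric inequality shows that this subgradient is $M$-Lipschitz in $x$, so it is the gradient.

The inequality $\Gamma\le\Psi$ holds by convexity. The inequality $\Psi(y(x))\le\Gamma(x)$ is an equality if $\alpha(x)=1$, and follows from (18) otherwise. □

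## 4 Proposed randomized algorithm

### 4.1 Description of the algorithm

Each stage screens the multipliers and then minimizes $\Gamma$ over $\mathcal B$ by an accelerated gradient scheme [2]. This requires evaluating

$$w(v)=\big(H(v)/\Delta,\ \nabla H(v)/\Lambda\big)\in\mathbb R^{r+1}.$$

The function $H$ depends on $J(z)$, which is too expensive to compute. Algorithm 1 uses instead a sketch $S'$, shared by all the evaluations of the stage. Its final rounding will make the output insensitive to $S'$. The parameters $I$, $h$ and $T$ are fixed in Section 4.2.1.

> **Algorithm 1:** Eval$(v)$
>
> 1. Set $g^0=0$.
> 2. For $t=0,\dots,I-1$, compute
> $$\pi^{t+1}=\operatorname*{argmin}_\pi\ \varphi_v(\pi)+\frac{\langle g^t,g(\pi)\rangle}{L_1}+\frac{\|S'(g(\pi)-g^t)\|^2}{2L_1},\qquad g^{t+1}=g(\pi^{t+1}).$$
> 3. Set $\widetilde w=(\Theta(v,\pi^I)/\Delta,\ \bar\nu(\pi^I)/\Lambda)$.
> 4. Draw $\sigma$ uniformly in $[0,1)$ and return $h\lfloor\widetilde w/h+\sigma\mathbf 1\rfloor$, the floor being taken entrywise.

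Once $S'J(z)^\top$ is known, an iteration takes two calls, one for $J(z)g^t$ and one for $g^{t+1}$.

Given $y$, running Eval$(c(y))$ and making two more calls produces estimates of

$$\Psi(y)=F(y)+H(c(y))\qquad\text{and}\qquad\nabla\Psi(y)=\nabla F(y)+J(y)^\top\nabla H(c(y)).$$

Combined with an estimate of $\Psi(z)$, they give an estimate $\widetilde D(y)$ of $D(y)$. We say that $y$ *passes* if $\widetilde D(y)\le3\Delta-\delta$, where $\delta$ is also fixed below.

> **Algorithm 2:** Ray$(x)$
>
> 1. Estimate $\Psi(z)$ and $\nabla\Psi(z)$.
> 2. If $x$ passes, set $\alpha_-=\alpha_+=1$. Otherwise, set $(\alpha_-,\alpha_+)=(0,1)$.
> 3. While $\alpha_+-\alpha_->h$, let $\alpha=(\alpha_-+\alpha_+)/2$. Set $\alpha_-=\alpha$ if $y_\alpha$ passes, and $\alpha_+=\alpha$ otherwise.
> 4. Return $y_{\alpha_-}$ and the estimate $p$ of $\nabla\Psi(y_{\alpha_-})$.

> **Algorithm 3:** Main algorithm
>
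> Set $z_0=x_0$. For $j=0,\dots,\bar\jmath-1$, with $z=z_j$, $\mathcal N=\mathcal N_j$ and $\Delta=\Delta_j$:
>
> 1. Draw new independent sketches $S$ and $S'$, and compute $SJ(z)^\top$ and $S'J(z)^\top$.
> 2. Set $\mathcal N_{j+1}=\mathcal N^+$, as in (10). If this set is empty, stop and return $z$.
> 3. Set $x^0=u^0=z$. For $t=0,\dots,T-1$, with $\theta_t=2/(t+2)$, let $p^t$ be the gradient estimate returned by Ray$((1-\theta_t)x^t+\theta_tu^t)$, and set
> $$u^{t+1}=\operatorname{proj}_{\mathcal B}\Big(u^t-\frac{t+1}{2M}p^t\Big),\qquad x^{t+1}=(1-\theta_t)x^t+\theta_tu^{t+1}.$$
> 4. Let $z_{j+1}$ be the point returned by Ray$(x^T)$.
>
> Return $z_{\bar\jmath}$.

### 4.2 Convergence analysis

#### 4.2.1 Parameters

At each stage, let

$$T=\lceil16\sqrt{M/\mu}\,\rceil,\qquad G_1=\Lambda G+L(R+2\varrho),\qquad\delta=h(2\Delta+rG_1\varrho),$$

where $h\le1/2$ is the largest power of two such that

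$$\delta\le\frac\Delta4\qquad\text{and}\qquad rhG_1+M_0\varrho h+2\sqrt{M_0\delta}\le\frac\Delta{16\varrho}. \tag{19}$$

A stage runs Eval at most $P=(T+1)(\log_2(1/h)+2)$ times. We set $\eta'=\eta/(\bar\jmath(2P+1))$, and we let $I$ be the smallest positive integer such that

$$3n\,3^{-I}\le\frac{h\eta'}{2(r+1)}. \tag{20}$$

Since $\Delta\ge\mu\varepsilon^2/32$, the ratios $G_1\varrho/\Delta$ and $M_0\varrho^2/\Delta$ are at most $\chi^{O(1)}$. The same is then true of $1/h$, $P$ and $1/\eta'$. With (8) and (9), this gives

$$k=O(s\ell),\qquad I=O(\ell),\qquad P=O\big(\ell\sqrt{\kappa\log(r+1)}\big). \tag{21}$$

#### 4.2.2 Convergence proof

In Lemmas 5–7, we consider a stage at which $(z,\mathcal N)$ is valid and (11) holds.

The first lemma is the key estimate. The sketch is too small to preserve all differences of mixtures of the vectors $g_\nu$, but the entropy compensates for its errors around any fixed mixture. Inequality (22) below is a weighted Pinsker inequality in the spirit of [4].

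**Lemma 5** *Fix $v\in\mathbb R^r$. With probability at least $1-\eta'$ over $S'$, Algorithm 1 satisfies $\|\widetilde w-w(v)\|_\infty\le3n\,3^{-I}$.*

*Proof.* Write $\pi^*=\pi^v$ and $e(\pi)=g(\pi)-g(\pi^*)$. Note that $L_1\tau_2=B^2/(2n)$, and define

$$E(\pi)=\|e(\pi)\|^2+L_1\tau_2\operatorname{KL}(\pi\|\pi^*),\qquad\mathcal T=\Big\{\frac{e(\pi)}{\sqrt{E(\pi)}}\ \Big|\ \pi\ne\pi^*\Big\}\cup\Big\{-\frac{g(\pi^*)}B\Big\}.$$

The set $\mathcal T$ lies in the unit ball.

Let $\xi$ be a standard Gaussian vector, $X_\nu=\langle\xi,g_\nu\rangle$, and $Z=\sum_\nu\pi^*_\nu\exp(X_\nu^2/(4B^2))$. Then $Z\ge1$, and $\mathbb EZ\le\sqrt2$ by (11). The Cauchy–Schwarz inequality and (4) give, for every $\pi$,

$$\begin{aligned}\langle\xi,e(\pi)\rangle^2&\le2K(\pi,\pi^*)\sum_\nu(\pi_\nu+\pi^*_\nu)X_\nu^2\\&\le8B^2K(\pi,\pi^*)\big(\operatorname{KL}(\pi\|\pi^*)+2\log Z\big)\\&\le16B^2(1+\log Z)\operatorname{KL}(\pi\|\pi^*).\end{aligned} \tag{22}$$

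Hence $\langle\xi,e(\pi)\rangle^2\le32n(1+\log Z)E(\pi)$. By Jensen's inequality, $\mathbb E\sup_{a\in\mathcal T}|\langle\xi,a\rangle|\le7\sqrt n+1$.

Apply Proposition 1 to $\{a\pm b\mid a,b\in\mathcal T\}$. By (9), with probability at least $1-\eta'$, the matrix $S'$ changes the norms of these vectors by at most $1/10$, and thus their squared norms by at most $1/2$. By polarization, $U=S'^\top S'-\mathrm I_N$ then satisfies

$$(\forall a,b\in\mathcal T)\qquad|\langle Ua,b\rangle|\le1/4. \tag{23}$$

Assume (23). Let $e^t=g^t-g(\pi^*)$, $E_0=B^2$, and $E_t=E(\pi^t)$ for $t\ge1$. Both $\pi^{t+1}$ and $\pi^*$ have positive entries. Subtracting their optimality conditions in the direction $\pi^{t+1}-\pi^*$ gives

$$L_1\langle\nabla\varphi_v(\pi^{t+1})-\nabla\varphi_v(\pi^*),\pi^{t+1}-\pi^*\rangle+\langle e^{t+1}+U(e^{t+1}-e^t),e^{t+1}\rangle=0.$$

The first term is at least $L_1\tau_2\operatorname{KL}(\pi^{t+1}\|\pi^*)$. Therefore

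$$E_{t+1}\le\langle U(e^t-e^{t+1}),e^{t+1}\rangle\le\tfrac14\sqrt{E_tE_{t+1}}+\tfrac14E_{t+1}.$$

It follows that $E_I\le9^{-I}B^2$, and hence $\operatorname{KL}(\pi^I\|\pi^*)\le2n\,9^{-I}$.

By (4), the last $r$ entries of $\widetilde w-w(v)$ are at most $2\sqrt n\,3^{-I}$ in absolute value. By (12), the first entry is at most $9^{-I}(2n(\tau_1+\tau_2)/\Delta+1/16)$ in absolute value. Since $n\ge\log2$, both bounds are at most $3n\,3^{-I}$. □

The arguments passed to Eval depend on $S'$, so Lemma 5 does not apply to them directly. Define the *ideal stage* by replacing $\widetilde w$ with $w(v)$ in Step 4 of Algorithm 1, using the same random shifts $\sigma$. The ideal stage does not involve $S'$.

**Lemma 6** *With probability at least $1-2P\eta'$, the actual stage and the ideal stage return the same point.*

*Proof.* Let $v_q$ be the argument of the $q$-th evaluation in the ideal stage. It depends only on the first $q-1$ shifts, so it is independent of $S'$ and of the $q$-th shift $\sigma_q$. The conclusion of Lemma 5 thus fails at $v_q$ with probability at most $\eta'$. The probability that some entry of $w(v_q)/h+\sigma_q\mathbf 1$ lies within $\eta'/(2(r+1))$ of an integer is also at most $\eta'$.

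Suppose that none of these at most $2P$ events occurs. If the two stages agree before the $q$-th evaluation, both perform it at $v_q$. By (20), they obtain the same rounded vector. The claim follows by induction. □

**Lemma 7** *For every choice of the shifts, the ideal stage produces a pair $(z_{j+1},\mathcal N_{j+1})$ which is valid at level $j+1$.*

*Proof.* We first show that, for $x\in\mathcal B$, the output $(y,p)$ of Ray$(x)$ satisfies

$$\|p-\nabla\Gamma(x)\|\le\frac\Delta{16\varrho},\qquad\Psi(y)\le\Gamma(x)+\frac\Delta{16}. \tag{24}$$

Rounding changes each entry of $w(v)$ by at most $h$, and $\Lambda\|\nabla c_i\|\le G_1$ on $\mathcal B$. The estimates of $\Psi$, $\nabla\Psi$ and $D$ therefore have errors at most $h\Delta$, $rhG_1$ and $\delta$, respectively. A point that passes belongs to $\mathcal Y$, so $\alpha_-\le\alpha(x)$. If $\alpha_-=\alpha(x)$, then (24) follows from Lemma 4 and (19).

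Otherwise, $\alpha_+-\alpha_-\le h$ and $D(y_{\alpha_+})>3\Delta-2\delta$. Let $\alpha'=\min\{\alpha_+,\alpha(x)\}$. By Lemma 3,

$$\|\nabla\Psi(y)-\nabla\Psi(y_{\alpha'})\|\le M_0\varrho h.$$

Moreover, $D(y(x))-D(y_{\alpha'})\le2\delta$, so (17) and Lemma 3 give

$$\|\nabla\Psi(y_{\alpha'})-\nabla\Psi(y(x))\|\le2\sqrt{M_0\delta}.$$

By (19), both $p$ and $\nabla\Psi(y)$ are within $\Delta/(16\varrho)$ of $\nabla\Gamma(x)$.

In this case we also have $D(y(x))\ge3\Delta-2\delta\ge5\Delta/2$. By (18), $\langle\nabla\Gamma(x),y-y(x)\rangle\le0$. Consequently,

$$\Psi(y)\le\Psi(y(x))+\langle\nabla\Psi(y),y-y(x)\rangle\le\Gamma(x)+\Delta/16,$$

which proves (24).

We turn to Step 3 of Algorithm 3, all of whose points belong to $\mathcal B$. Lemma 4, (24) and $\|u^{t+1}-\widehat x\|\le2\varrho$ give

$$\Gamma(x^{t+1})\le(1-\theta_t)\Gamma(x^t)+\theta_t\Gamma(\widehat x)+\theta_t\langle p^t,u^{t+1}-\widehat x\rangle+\theta_t\frac\Delta8+\frac{M\theta_t^2}2\|u^{t+1}-u^t\|^2.$$

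Since $\widehat x\in\mathcal B$, the projection satisfies

$$(t+1)\langle p^t,u^{t+1}-\widehat x\rangle\le M\big(\|u^t-\widehat x\|^2-\|u^{t+1}-\widehat x\|^2-\|u^{t+1}-u^t\|^2\big).$$

Let $A_t=t(t+1)/2$. Then $A_{t+1}(1-\theta_t)=A_t$, $A_{t+1}\theta_t=t+1$ and $A_{t+1}\theta_t^2\le2$. Multiplying the first inequality by $A_{t+1}$, inserting the second and summing over $t$, we obtain

$$\Gamma(x^T)-\Gamma(\widehat x)\le\frac{M\varrho^2}{A_T}+\frac\Delta8\le\frac\Delta4.$$

Finally, (13), (24), $\Gamma\le\Psi$ and (14) give, for every $\nu\in\mathcal N_{j+1}$,

$$\mathcal L(z_{j+1},\nu)\le\Gamma(x^T)+\frac\Delta8\le\Psi(\widehat x)+\frac{3\Delta}8\le\widehat F+\frac\Delta2.$$

Since $\nu^\circ\in\mathcal N_{j+1}$ by (11), the pair is valid. □

**Theorem 1** *Let $\gamma\in(0,+\infty]$ and suppose that Assumptions 1 and 2 hold. Let $\varepsilon\in(0,R]$, $\eta\in(0,1/2]$, and let $\ell$ be given by (6). Algorithm 3 makes*

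$$O\Big(s\,\ell^2+\sqrt{\kappa\log(r+1)}\ \ell^3\Big)$$

*oracle calls. With probability at least $1-\eta$, it returns a point within distance $\varepsilon$ of the solution to $(\mathcal P_\gamma)$.*

*Proof.* By Lemma 1, $(z_0,\mathcal N_0)$ is valid at level $0$. Conditionally on validity at level $j$, Lemmas 2, 6 and 7 give validity at level $j+1$, except with probability $(2P+1)\eta'=\eta/\bar\jmath$. The last pair is therefore valid with probability at least $1-\eta$. In that case, Lemma 2 gives $\|z_{\bar\jmath}-\widehat x\|\le4\sqrt{\Delta_{\bar\jmath}/\mu}\le\varepsilon$.

A stage makes at most $2k+P(2I+2)$ calls. The count follows from (21) and $\bar\jmath=O(\ell)$. □

**Remark 1** Sparsity is used only to construct $\mathcal N_0$. The proof applies to any known finite subset of $\{\nu\ge0\mid\|\nu\|_1\le\Lambda\}$ which has at least two elements and contains a vector $\nu^\circ$ as in Lemma 1. The sketch size is then governed by the logarithm of its cardinality. The auxiliary convex problems in Algorithm 1 have up to $|\mathcal N_0|$ variables, which is the source of the exponential arithmetic cost.

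## 5 Lower bounds

### 5.1 Deterministic algorithms

The adversary will hide the active constraint by keeping most rows of the Jacobian indistinguishable. The next lemma limits the number of rows that it has to give up.

**Lemma 8** *Let $r\ge2$. Let subspaces $\mathcal U_1\subset\dots\subset\mathcal U_T$ of $\mathbb R^r$, with $\dim\mathcal U_t=t$, be revealed one at a time. Upon seeing $\mathcal U_t$, one can choose $\omega_t\in\mathbb R^r$ such that $\omega_t-\mathbf 1\in\mathcal U_t^\perp$ and $\|\omega_t\|_\infty\le r^{3/2}$, in such a way that the union of the supports of $\omega_1,\dots,\omega_T$ has at most $2T$ elements.*

*Proof.* Let the columns of $O_t\in\mathbb R^{r\times t}$ form an orthonormal basis of $\mathcal U_t$ which extends that of $\mathcal U_{t-1}$. We maintain a set of $t$ rows of $O_t$ with nonzero determinant. The absolute value of this determinant is at most $1$.

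When a column is added, subtract from it the combination of the earlier columns which agrees with it on the selected rows. The result has norm at least $1$, so one of its entries has magnitude at least $r^{-1/2}$. Selecting the corresponding row multiplies the absolute determinant by at least $r^{-1/2}$.

Then, as long as replacing one selected row multiplies the absolute determinant by more than $\sqrt r$, make such a replacement. Since the absolute determinant never exceeds $1$, there are at most $T$ replacements in total. Hence at most $2T$ rows are ever selected.

At the end of step $t$, Cramer's rule expresses every row of $O_t$ as a combination of the selected rows with coefficients bounded by $\sqrt r$. Summing over all rows gives $\omega_t$, supported on the selected rows, with $O_t^\top\omega_t=O_t^\top\mathbf 1$ and $\|\omega_t\|_\infty\le r^{3/2}$. □

**Theorem 2** *Let $N\ge r\ge6$ and $\gamma\in[1,+\infty]$. For every deterministic algorithm making at most $r/6$ calls, there exist $a_1,\dots,a_r\in\mathbb R^N$ such that Problem $(\mathcal P_\gamma)$ with*

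$$F(x)=\tfrac12\|x\|^2,\qquad c_i(x)=1-\langle a_i,x\rangle$$

*has the following properties.*

(i) *Assumptions 1 and 2 hold with $x_0=0$, $s=\mu=L_F=\Lambda=R=1$, $L_c=0$ and $G=r^3$.*

(ii) *All the constraints but one satisfy $c_i(\widehat x)\le-1/15$.*

(iii) *The output $x$ satisfies $\|x-\widehat x\|\ge\|\widehat x\|/\sqrt2>1/(2\sqrt r)$.*

*Proof.* We may assume that exactly $T=\lfloor r/6\rfloor$ calls are made. Set $\mathcal U_0=\{0\}$ and $Y_0=0$.

At the $t$-th call $(x_t,d_t,\nu_t)$, choose a subspace $\mathcal U_t$ of dimension $t$ containing $\mathcal U_{t-1}$ and $\nu_t$. Take $\omega_t$ from Lemma 8 and set

$$Y_t=t\mathbf 1+(4T-t)\omega_t.$$

Then $Y_t-4T\mathbf 1\in\mathcal U_t^\perp$, and hence $Y_t-Y_{t-1}\in\mathcal U_{t-1}^\perp$. Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all $x_q,d_q$ with $q\le t$. Answer the call as if $c(x)=\mathbf 1-A_tx$, where

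$$A_t=\sum_{q\le t}(Y_q-Y_{q-1})v_q^\top.$$

After the last call, let $\Pi$ be the orthogonal projector onto $\mathcal U_T$. Its trace is $T$, so fewer than $4T$ of its diagonal entries exceed $1/4$. Since $6T\le r$, some index $i$ lies outside the supports of all the $\omega_t$ and satisfies $\Pi_{ii}\le1/4$.

Let $e$ be the $i$-th column of $\mathrm I_r-\Pi$, divided by $1-\Pi_{ii}$. Then $e\in\mathcal U_T^\perp$ and $e_i=1$. For $l\ne i$, we have $|e_l|\le\sqrt{\Pi_{ii}}/(1-\Pi_{ii})\le2/3$. Set

$$b=2T(2\cdot\mathbf 1-e)-Y_T,$$

so that $b\in\mathcal U_T^\perp$ and $b_i=T$. Since $N\ge3T+1$, there is a unit vector $v$ orthogonal to all $x_t$, $d_t$ and $v_t$. Define

$$A^\pm=A_T\pm T^{-1/2}\,b\,v^\top.$$

For every $t$, the matrix $A^\pm-A_t$ annihilates $x_t$ and $d_t$, and its transpose annihilates $\nu_t$. Both matrices $A^\pm$ are therefore consistent with all the answers. The entries of $b$ and of $Y_t-Y_{t-1}$ are bounded by $10Tr^{3/2}$, so the rows of $A^\pm$ have norm at most $10Tr^{3/2}\sqrt{T+1}\le r^3$.

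The $i$-th row of $A^\pm$ is $a^\pm=\sum_tv_t\pm\sqrt T\,v$. It satisfies

$$\|a^\pm\|^2=2T,\qquad A^\pm a^\pm=Y_T+b=2T(2\cdot\mathbf 1-e).$$

Let $\beta=4\gamma T/(1+4\gamma T)\in[4/5,1]$, with $\beta=1$ if $\gamma=+\infty$, and set $\widehat x^\pm=\beta a^\pm/(2T)$. For the instance $A^\pm$, we get $c_i(\widehat x^\pm)=1-\beta$, and $c_l(\widehat x^\pm)\le1-4\beta/3\le-1/15$ for $l\ne i$. The optimality conditions hold at $\widehat x^\pm$ with the single nonzero multiplier $\widehat\nu_i=\beta/(2T)$. This proves (i) and (ii) for both instances.

The algorithm returns the same point on both instances, while $\|\widehat x^+-\widehat x^-\|=\beta/\sqrt T$. On one of them, its error is at least $\beta/(2\sqrt T)=\|\widehat x^\pm\|/\sqrt2>1/(2\sqrt r)$. □

For these instances, with $\varepsilon=1/(2\sqrt r)$ and $\eta=1/r$, we have $\ell=O(\log r)$. Theorems 1 and 2 thus give the following separation.

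**Corollary 1** *On the class described in Theorem 2(i), accuracy $1/(2\sqrt r)$ is reached with probability at least $1-1/r$ in $O(\log^{7/2}r)$ calls by a randomized algorithm. Every deterministic algorithm needs more than $r/6$ calls in the worst case.*

**Remark 2** Consider the local MM method of [6] with the memory gradient subspace and the curvature matrices $\mathrm I_N$ for $F$ and $2a_ia_i^\top$ for the penalties. One iteration, including all its curvature trials, can be carried out with a bounded number of calls. This method therefore needs $\Omega(r)$ iterations on some of the above instances.

### 5.2 Randomized algorithms

The next proposition, proved in the appendix, uses the Wishart instances introduced in [5].

**Proposition 2** *Let $m\ge100$ and let $b\in\mathbb R^m$ be a unit vector. Consider a randomized algorithm which makes at most $m/10-1$ products with an unknown symmetric matrix $A$ and returns $x$. There exists $A$, with $(3600m^2)^{-1}\mathrm I_m\preceq A\preceq\mathrm I_m$, for which $\|x-A^{-1}b\|\le1/4$ has probability at most $1/7$.*

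**Theorem 3** *There is an absolute constant $C$ with the following property. Let $1\le s\le r$ and $\kappa\ge1$ satisfy $s+\sqrt\kappa\ge C$. Consider the instances of $(\mathcal P_\infty)$ which have at most $s$ active constraints and satisfy Assumptions 1 and 2 with*

$$x_0=0,\quad L_F=G=1,\quad L_c=0,\quad\mu=1/\kappa,\quad R=\Lambda=C(s+\sqrt\kappa)^5.$$

*In a suitable dimension, every randomized algorithm making at most $(s+\sqrt\kappa)/C$ calls has an error larger than $1/4$, with probability at least $6/7$, on one of these instances.*

*Proof.* Let $N=m=\max\{\lfloor s/2\rfloor,\lfloor\sqrt\kappa/60\rfloor\}$, and let $A$ and $b$ be as in Proposition 2.

If $m=\lfloor s/2\rfloor$, take $F=\|\cdot\|^2/2$ with the $2m$ constraints $\pm(Ax-b)\le0$, and let the remaining $c_i$ equal $-1$. There is a multiplier of $\ell_1$ norm $\|A^{-2}b\|_1\le\sqrt m\,(3600m^2)^2$.

Otherwise, take $F(x)=\frac12x^\top Ax-b^\top x$ and let every $c_i$ equal $-1$. This function is $1/\kappa$-strongly convex, since $3600m^2\le\kappa$.

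In both cases, $\widehat x=A^{-1}b$ has norm at most $3600m^2$, and a call can be simulated with three products by $A$. For $C$ large enough, the assumptions hold and Proposition 2 applies. □

For this class and a fixed $\eta$, we have $\ell=O(\log(r\kappa))$. Theorem 1 is therefore optimal up to logarithmic factors.

**Remark 3** Theorem 1 does not extend to merely convex objectives. Take $F=0$ and the $r=2m$ constraints $\pm(Ax-b)\le\zeta\mathbf 1$, with $\zeta=1/(28800\,m^{5/2})$. No constraint is active at the solution $A^{-1}b$. Yet any point violating the constraints by at most $\zeta$ lies within distance $1/4$ of $A^{-1}b$. By Proposition 2, finding one requires $\Omega(r)$ calls.

## 6 Conclusion

For smooth strongly convex programs with convex constraints and known bounds on their constants, the randomized oracle complexity is $s+\sqrt\kappa$ up to logarithmic factors, where $s$ bounds the number of active constraints. The upper bound also holds for the quadratic exterior penalty, however large its parameter. Inactive constraints are thus almost free in oracle calls, as the local majorants of [6] suggest, but no deterministic method can guarantee this. We do not know whether the same number of calls can be achieved with an arithmetic cost polynomial in $s$, and we have not optimized the logarithmic factors.

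## Appendix: proof of Proposition 2

*Proof.* **Step 1: an inverse moment bound.** Let $p\ge5$, $u\in\mathbb R^p$, $\sigma>0$, and let $\xi$ be a standard Gaussian vector. We claim that

$$\mathbb E\|u+\sigma\xi\|^{-2}\le\big(\|u\|^2+(p-4)\sigma^2\big)^{-1}. \tag{25}$$

By scaling, take $\sigma=1$. The variable $\|u+\xi\|^2$ is chi-square with $p+2Z$ degrees of freedom, where $Z$ is Poisson with mean $\|u\|^2/2$. The left-hand side of (25) is thus $E=\mathbb E(p-2+2Z)^{-1}$. The identity $\mathbb E[Z]\,\mathbb Ef(Z+1)=\mathbb E[Zf(Z)]$ gives

$$\|u\|^2E=\mathbb E\frac{2Z}{p-4+2Z}\le1-(p-4)E,$$

which is (25).

**Step 2: the random instance.** Let $X$ be an $m\times m$ standard Gaussian matrix, $W=XX^\top$ and $A=W/(9m)$. We have $\mathbb P(\|X\|>3\sqrt m)\le e^{-m/2}$ by [8], and $\mathbb P(\|X^{-1}\|\ge u\sqrt m)\le2.35/u$ for $u>0$ by [22]. Taking $u=20$, the event $\Omega$ that $A$ satisfies the stated spectral bounds has probability at least $7/8$.

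Fix the random choices of the algorithm. We may assume that its queries $v_1,\dots,v_q$ are orthonormal and, after adding one query, that its output $x$ lies in their span. Thus $q\le m/10$.

**Step 3: the residual.** Let $\mathcal V_t=\operatorname{span}\{v_1,\dots,v_t\}$, $W_0=W$ and $b_0=b$. With $v=v_{t+1}$, define

$$W_{t+1}=W_t-\frac{W_tvv^\top W_t}{v^\top W_tv},\qquad b_{t+1}=b_t-\frac{\langle v,b_t\rangle}{v^\top W_tv}W_tv.$$

These are the recursions of Gaussian elimination. The matrix $W_t$ is the Schur complement of $W$ on $\mathcal V_t^\perp$. The vector $b_t\in\mathcal V_t^\perp$ equals $b-Ax_t$, where $x_t$ minimizes $\|A^{1/2}(\cdot-A^{-1}b)\|$ over $\mathcal V_t$. The first $t$ answers determine $b_t$ and $W-W_t$, so the next answer reveals exactly $W_tv$.

Conditionally on the first $t$ answers, $W_t$ is a standard Wishart matrix on $\mathcal V_t^\perp$ with $d=m-t$ degrees of freedom. Indeed, suppose that this holds at step $t$. Rotation invariance and the decomposition of Wishart matrices [14, Theorem 3.2.10] give $W_tv=\omega^2v+\omega\xi$. Here $\omega^2$ is chi-square with $d$ degrees of freedom, $\xi$ is standard Gaussian on $\mathcal V_{t+1}^\perp$, $W_{t+1}$ is standard Wishart with $d-1$ degrees of freedom, and these three objects are independent. The claim follows by induction.

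Write $b_t=\alpha v+b'$ with $b'\in\mathcal V_{t+1}^\perp$, so that $b_{t+1}=b'-\alpha\xi/\omega$. Apply (25) with $p=d-1$, and then Jensen's inequality to a concave function of $\omega^2$. Conditionally on the first $t$ answers,

$$\mathbb E\|b_{t+1}\|^{-2}\le\mathbb E\frac1{\|b'\|^2+(d-5)\alpha^2/\omega^2}\le\frac1{\|b'\|^2+(d-5)\alpha^2/d}\le\frac d{d-5}\|b_t\|^{-2}.$$

Since $d-5\ge0.85m$ and $q\le m/10$, we get $\mathbb E\|b_q\|^{-2}\le e^{10/17}<2$. Hence $\mathbb P(\|b_q\|\le1/4)\le1/8$.

**Step 4: conclusion.** On $\Omega$,

$$\|b_q\|\le\|A^{1/2}(x_q-A^{-1}b)\|\le\|A^{1/2}(x-A^{-1}b)\|\le\|x-A^{-1}b\|.$$

Conditionally on $\Omega$, the probability that $\|x-A^{-1}b\|\le1/4$ is therefore at most $1/7$. This bound remains true after averaging over the random choices of the algorithm, so it holds for at least one fixed matrix satisfying the spectral bounds. □
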